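# Negative Regret, Generalized Mixability, and the Best Entropy in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prediction with expert advice, the *Generalized Aggregating Algorithm* (GAA) turns a convex function on the simplex (an entropy) into a rule for merging the predictions of $k$ experts. Mhammedi and Williamson determined which entropies give a constant regret, and proved that the Shannon entropy has the smallest worst-case bound. On a particular sequence, however, another entropy can beat the Shannon entropy, and every expert, by a margin linear in the number of rounds $T$. We ask what it costs to predict as well as the *best entropy in hindsight*. For every smooth, strongly proper loss, such as the Brier loss, with the minimax substitution function, we show that the cost is $T^{1-2/(2^k-1)}$ up to a factor $\log T$. The rates for two, three and four experts are thus $T^{1/3}$, $T^{5/7}$ and $T^{13/15}$. For separable entropies the exponent is $1/3$ for every $k$. The general upper bound rests on a new estimate for approximating a convex function along a curve.

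## 1 Introduction

A family of learning algorithms raises two questions: which member has the best guarantee, and whether one can do as well as the member best suited to the data. For the aggregating algorithms generated by entropies, the first question has been answered. This paper answers the second.

In the *game of prediction with expert advice*, a learner sees the predictions of $k$ experts, makes its own, and then observes an outcome. If the loss is $\eta$-*mixable*, Vovk's *Aggregating Algorithm* (AA) [21] keeps the learner's cumulative loss within $\eta^{-1}\log k$ of the best expert's.

Reid et al. [19] obtained the GAA by replacing the Shannon entropy $\mathrm S$, which is implicit in the AA, with a general entropy $\Phi$. Its regret is constant when the loss is $\Phi$-*mixable*. Mhammedi and Williamson [17] proved that, under smoothness conditions, this happens exactly when $\eta_\ell\Phi-\mathrm S$ is convex, where $\eta_\ell$ is the mixability constant of the loss. They deduced that no entropy has a better worst-case bound than $\mathrm S$. They also sought *negative* regret by changing the entropy during the game, and suggested studying entropies other than $\mathrm S$ for that purpose.

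A natural target for such adaptation is the loss of the best entropy, chosen with knowledge of the whole sequence. For linear losses this target is no harder than the best expert, since following a fixed regularized leader has non-negative regret [10]. For mixable losses it is much more demanding.

Earlier work treats related targets. Koolen et al. [15] learn the learning rate of exponential weights. Han et al. [12] develop a theory of regret against sets of strategies, and apply it to regularized leaders parameterized by a shift and a step-size schedule. Gupta et al. [11] select from a prescribed family of mirror maps. Closest in spirit is Wong's extension [23] of Cover's universal portfolio [6] to the nonparametric family of functionally generated portfolios. Its guarantee is asymptotic and assumes that the empirical distribution of the data converges. These works do not give a rate for the class of all entropies.

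**Contributions.** We determine the minimax regret against the best entropy, for each $k\ge2$, up to a factor $\log T$ (Theorems 6 and 7). The upper bound covers all entropies, with no restriction on scale or smoothness. The lower bound needs only smooth entropies for which the loss is $\Phi$-mixable.

Even a sublinear bound is not evident. The cumulative losses range over a $(k-1)$-dimensional region of diameter of order $T$. Lipschitz convex functions on this region have metric entropy of order $(T/\epsilon)^{(k-1)/2}$ [3], which gives nothing for $k\ge3$. We exploit the fact that the game only explores a *curve*, and we bound the number of affine functions needed to follow a convex function along it (Theorem 8).

For separable entropies, such as the Shannon and Tsallis entropies, we show that the exponent is $1/3$ regardless of $k$ (Theorem 9). Both rates can be attained while adding only $1/(\eta_\ell T)$ to the AA's bound against the experts (Corollary 13).

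**Layout.** §2 describes the losses and the substitution function. §3 defines the regret against entropies and states its rates. §4 gives the algorithm, and §5 discusses what remains open. Technical lemmas are in Appendix B, and the remaining proofs are in Appendix C.

**Notation.** We write $[m]=\{1,\dots,m\}$. The probability simplex in $\mathbb R^m$ is $\Delta_m$, and its relative interior is $\operatorname{ri}\Delta_m$. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors are component-wise. We put $\mathrm S(q)=\sum_\theta q_\theta\log q_\theta$ and $d=k-1$. Table 1 collects the main symbols.

## 2 Loss Functions

There are $n\ge2$ outcomes, and predictions lie in $\Delta_n$. A prediction $a$ incurs the loss $\ell_x(a)$ on outcome $x$. The following assumption is in force throughout.

**Assumption 1.** *The loss $\ell\colon\Delta_n\to[0,B]^n$ is continuously differentiable on $\Delta_n$ and strongly proper: for some $\mu>0$,*
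$$\langle p,\ell(a)-\ell(p)\rangle\ge\mu\|p-a\|^2\qquad\text{for all }p,a\in\Delta_n.\tag{1}$$

The Brier loss $\ell_x(a)=\|a-e_x\|^2$ satisfies this with $\mu=1$. Under Assumption 1, the *Bayes risk* $\underline L(p)=\langle p,\ell(p)\rangle$ has a bounded, non-zero Hessian on the simplex. Hence $\ell$ is mixable, and its mixability constant is finite and attained [8; 17, §3]. We denote this constant by $\eta=\eta_\ell$.

**Definition 2 (Minimax Substitution Function).** *For $g\in\mathbb R^n$, let*
$$\Psi(g)=\min_{p\in\Delta_n}\{\langle p,g\rangle-\underline L(p)\},$$
*and let $\mathfrak S(g)$ be the minimizer.*

**Lemma 3.** *The minimizer is unique, and the following hold.*

1. *$\mathfrak S$ is Lipschitz and $\mathfrak S(g+c\mathbf 1)=\mathfrak S(g)$. The function $\Psi$ is concave, with gradient $\mathfrak S$.*
2. *$\ell(\mathfrak S(g))\le g-\Psi(g)\mathbf 1$, with equality if $\mathfrak S(g)\in\operatorname{ri}\Delta_n$.*
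3. *$\mathfrak S(\ell(a))=a$ and $\Psi(\ell(a))=0$ for all $a\in\Delta_n$.*

If $g\ge\ell(a)$ for some $a$, then $\Psi(g)\ge0$, and so $\ell(\mathfrak S(g))\le g$. Thus $\mathfrak S$ is a substitution function, namely the one that minimizes $\max_x(\ell_x(a)-g_x)$ over $a$. For the Brier loss it is the substitution function of Vovk and Zhdanov [22], which was used in the experiments of [17].

## 3 Entropies in the Game of Prediction with Expert Advice

At round $t$ the experts announce $A^t=(a^t_\theta)_{\theta\in[k]}$, the learner predicts $a_*^t$, and the outcome $x^t$ is revealed. Let $\ell_x(A^t)\in\mathbb R^k$ be the vector of the experts' losses on outcome $x$. A *merging strategy* $\mathfrak M$ computes $a_*^t$ from $A^t$ and the past. Its cumulative loss is $\operatorname{Loss}_{\mathfrak M}(T)$, and that of expert $\theta$ is $\operatorname{Loss}_\theta(T)$. The learner may know $T$.

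### 3.1 The Generalized Aggregating Algorithm

Call $F\colon\mathbb R^k\to\mathbb R$ a *potential* if $F(z+c\mathbf 1)=F(z)+c$ for all $z$ and $c$. Every potential defines a merging strategy by
$$z^{t-1}=-\sum_{s<t}\ell_{x^s}(A^s),\qquad g^t_x=F(z^{t-1})-F\big(z^{t-1}-\ell_x(A^t)\big),\qquad a^t_*=\mathfrak S(g^t).\tag{2}$$

An *entropy* is a closed convex function $\Phi\colon\Delta_k\to\mathbb R$. Its *entropic dual*
$$\Phi^\star(z)=\max_{q\in\Delta_k}\{\langle q,z\rangle-\Phi(q)\}$$
is a potential. With $F=\Phi^\star$, strategy (2) is the dual form of the GAA started at the minimizer of $\Phi$ [19]. We write $\operatorname{Loss}_\Phi(T)$ for its cumulative loss. A learning rate and an interior prior can be absorbed into $\Phi$, by scaling it and adding an affine function. Since $\mathfrak S$ is defined on all of $\mathbb R^n$, the strategy makes sense for every entropy.

Let $\mathcal E_k$ be the class of all entropies. Let $\mathcal M_k\subset\mathcal E_k$ consist of those that are twice differentiable on $\operatorname{ri}\Delta_k$ and for which $\eta\Phi-\mathrm S$ is convex. By [17, §3.3], these are exactly the twice differentiable entropies for which $\ell$ is $\Phi$-mixable.

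### 3.2 The Best Entropy in Hindsight

**Definition 4 (Regret Against Entropies).** *For $\mathcal C\subseteq\mathcal E_k$, let*
$$V_T(\mathcal C)=\inf_{\mathfrak M}\ \sup_{(A^t,x^t)_{t\le T}}\Big[\operatorname{Loss}_{\mathfrak M}(T)-\inf_{\Phi\in\mathcal C}\operatorname{Loss}_\Phi(T)\Big].$$

No fixed entropy has sublinear regret in this sense.

**Proposition 5.** *There are $c>0$ and an infinite sequence $(A^t,x^t)$ such that, for every $\Phi_0\in\mathcal E_k$ and all sufficiently large $T$,*
$$\inf_{\Phi\in\mathcal M_k}\operatorname{Loss}_\Phi(T)\le\min\Big\{\operatorname{Loss}_{\Phi_0}(T),\ \min_{\theta}\operatorname{Loss}_\theta(T)\Big\}-cT.$$

### 3.3 A Characterization of the Minimax Rate

The next two theorems show that $V_T(\mathcal M_k)$ and $V_T(\mathcal E_k)$ both grow with the exponent
$$\boxed{\ \gamma_k=1-\frac{2}{2^k-1}.\ }$$

**Theorem 6.** *For every $k\ge2$ there is $C=C(\ell,k)$ such that $V_T(\mathcal E_k)\le C\,T^{\gamma_k}\log T$ for all $T\ge2$.*

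**Theorem 7.** *For every $k\ge2$ there is $c=c(\ell,k)>0$ such that $V_T(\mathcal M_k)\ge c\,T^{\gamma_k}$ for all sufficiently large $T$.*

Here is an informal account of the exponent. The adversary hides one bit of the entropy at each of many *sites* in the space of cumulative losses. A bit changes the experts' weights by about $1/m$, so it takes $m^2$ rounds to learn and costs a constant amount of regret. Convexity leaves room for about $ms$ sites at spacing $s$ in each direction.

A first row of $m$ sites takes $m^3$ rounds. The next row can then be placed $m^3$ away without slowing the adversary down, which makes room for $m^4$ rows. In general, each new direction turns a duration $D$ into $mD^2$. After $k-1$ directions the duration is $T=m^{2^k-1}$, and the regret is $T/m^2$.

The following theorem is the reason that no other arrangement does substantially better. Let $Q=\{q\in[0,1]^d:\sum_jq_j\le1\}$.

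**Theorem 8.** *Let $d\ge2$, let $\Phi\colon Q\to\mathbb R$ be closed and convex, and put $F(y)=\max_{q\in Q}\{\langle q,y\rangle-\Phi(q)\}$. Let $\Gamma\subset\mathbb R^d$ be a curve of length at most $\Lambda$, where $\Lambda\ge1$, and let $0<\epsilon\le1$. There is a family of at most*
$$C_d\,\epsilon^{-1}(\Lambda/\epsilon)^{1-2^{1-d}}$$
*affine functions, each supporting $F$ at a point of $\Gamma$, whose maximum $\hat F$ satisfies*
$$\big|[F(y)-F(y')]-[\hat F(y)-\hat F(y')]\big|\le\epsilon\,(1+\|y-y'\|)$$
*for every segment $[y,y']\subseteq\Gamma$. The constant $C_d$ depends only on $d$.*

### 3.4 Separable Entropies

An entropy is *separable* if $\Phi(q)=\sum_\theta\varphi_\theta(q_\theta)$, with each $\varphi_\theta$ continuous and convex on $[0,1]$. We mark the separable members of a class with the superscript "sep". When $k=2$, every entropy is separable.

**Theorem 9.** *There are $c,C,T_0>0$, depending only on $\ell$, such that for all $k\ge2$ and $T\ge T_0$,*
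$$c\,T^{1/3}\le V_T(\mathcal M_k^{\rm sep})\le V_T(\mathcal E_k^{\rm sep})\le C\,k^{4/3}\,T^{1/3}\log T.$$

The exponent $1/3$ is also that of online isotonic regression [16]. The growth of $\gamma_k$ with $k$ is therefore due to entropies that couple the experts' weights.

## 4 A Chained Aggregating Algorithm

Our algorithm adapts the chaining forecaster of Gaillard and Gerchinovitz [9] to covers of strategies, in the spirit of [12]. Write $\ell^t(\mathfrak U)\in\mathbb R^n$ for the loss vector of the prediction that a strategy $\mathfrak U$ makes at round $t$. Write $\ell^t(\Phi)$ for that of the GAA with entropy $\Phi$.

**Definition 10 (Cover).** *A finite set $\mathcal V$ of strategies is an $\epsilon$-cover of $\mathcal C$ if, for every $\Phi\in\mathcal C$ and every sequence of length $T$, some $\mathfrak U\in\mathcal V$ satisfies $\|\ell^t(\mathfrak U)-\ell^t(\Phi)\|_\infty\le\epsilon$ for all $t\le T$.*

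The set $\mathcal V$ is fixed in advance, but $\mathfrak U$ may depend on the whole sequence. This lets us apply Theorem 8 to a curve that is known only in hindsight.

**Proposition 11.** *Let $T\ge2$ and $1/(2T)\le\epsilon\le1$.*

1. *For $k\ge3$, the class $\mathcal E_k$ has an $\epsilon$-cover with $\log|\mathcal V|\le C(\ell,k)\,\epsilon^{-1}(T/\epsilon)^{1-2^{2-k}}\log T$.*
2. *For $k\ge2$, the class $\mathcal E^{\rm sep}_k$ has an $\epsilon$-cover with $\log|\mathcal V|\le C(\ell)\,k^2\epsilon^{-1}\log T$.*

> **Algorithm 1: Chained Aggregating Algorithm (CAA)**
>
> **Input:** $\epsilon_j$-covers $\mathcal V_j$ of $\mathcal C$, where $\epsilon_j=2^{-j}\epsilon_0$ and $0\le j\le J$.
>
> For each root $\mathfrak U_0\in\mathcal V_0$ and each $j\in[J]$, maintain a distribution on $\mathcal V_j\times\mathcal V_{j-1}$, initially uniform. At round $t$:
>
> 1. Give each pair $(\mathfrak U,\mathfrak U')$ of level $j$ the *increment* $\ell^t(\mathfrak U)-\ell^t(\mathfrak U')$, clipped component-wise to $[-3\epsilon_j,3\epsilon_j]$.
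> 2. For each root, let $\hat g^t$ be $\ell^t(\mathfrak U_0)$ plus the sum over $j$ of the mean increments of level $j$. The root proposes $\mathfrak S(\hat g^t)$.
> 3. Merge the roots' proposals by the AA with a uniform prior, and observe $x^t$.
> 4. For each root and level, update by exponential weights, charging an increment $u$ the loss $\langle e_{x^t}-\mathfrak S(\hat g^t),u\rangle$.

**Theorem 12.** *Suppose that $\log|\mathcal V_j|\le H_j$, where $H_0\le\dots\le H_J$. Then, on every sequence and for every $\Phi\in\mathcal C$,*
$$\operatorname{Loss}_{\rm CAA}(T)-\operatorname{Loss}_\Phi(T)\le\frac{H_0}{\eta}+12\sum_{j=1}^J\epsilon_j\sqrt{TH_j}+\epsilon_JT.$$

As in [17, §4], one more layer of aggregation protects the regret against the experts.

**Corollary 13.** *The upper bounds of Theorems 6 and 9 are attained, with larger constants, by strategies whose regret against every expert is at most $\eta^{-1}(\log k+1/T)$.*

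*Proof.* Run the AA on the CAA and the $k$ experts. Give the CAA prior weight $1/(T+1)$ and split the remainder equally. The regret is at most $\eta^{-1}\log(T+1)$ against the CAA, and at most $\eta^{-1}\log(k(1+1/T))$ against each expert. ∎

## 5 Discussion and Future Work

The Shannon entropy has the best worst-case bound, but it can be linearly worse than the best entropy for the data. We have shown that the best entropy can be learned, and that the exponent of the cost depends on the number of experts alone.

Several questions remain. Our bounds differ by a factor $\log T$, and we have not tracked how the constants in Theorems 6 and 7 depend on $k$. The CAA enumerates very large covers, so an efficient version would be valuable, already in the separable case. Assumption 1 excludes the log-loss. Finally, the lower bound uses the minimax substitution function, and other ways of turning an entropy into predictions may have other exponents.

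**Table 1: Main symbols.**

| Symbol | Description |
|---|---|
| $\ell,\ \underline L,\ \eta$ | The loss, its Bayes risk and its mixability constant (§2) |
| $\mathfrak S,\ \Psi$ | The minimax substitution function and its value (Definition 2) |
| $\Phi,\ \Phi^\star$ | An entropy and its entropic dual (§3.1) |
| $\mathcal E_k,\ \mathcal M_k$ | All entropies; smooth entropies for which $\ell$ is $\Phi$-mixable (§3.1) |
| $V_T(\mathcal C)$ | The minimax regret against the class $\mathcal C$ (Definition 4) |
| $\gamma_k$ | The exponent $1-2/(2^k-1)$ |

## A Notation and Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. In §B.1 and §C.3 they depend only on $d$. Elsewhere they may depend on $\ell$ and $k$, unless stated otherwise.

For $z\in\mathbb R^k$, put $\tilde z=(z_j-z_k)_{j\in[d]}$. Identifying $\Delta_k$ with $Q$ by dropping the last coordinate gives
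$$\Phi^\star(z)=z_k+\max_{q\in Q}\{\langle q,\tilde z\rangle-\Phi(q)\}.\tag{3}$$

We use three standard facts.

- A closed convex function that is finite on a polytope is continuous on it [20, Thm. 10.2].
- Applied to finitely many strategies with prior $\pi$, the AA has regret at most $\eta^{-1}\log(1/\pi_i)$ against the $i$th [21].
- For $N$ options with losses in an interval of length $D$, suitably tuned exponential weights has a cumulative mean loss within $D\sqrt{(T/2)\log N}$ of the best option [5, Thm. 2.2]. Algorithm 1 uses this tuning.

## B Technical Lemmas

### B.1 Convex Functions Along a Curve

Let $\Phi$ and $F$ be as in Theorem 8. For $y\in\mathbb R^d$, define
$$f_y(q)=\Phi(q)+F(y)-\langle q,y\rangle\ge0,\qquad K_y(\lambda)=\{q\in Q:f_y(q)\le\lambda\},\qquad K_y=K_y(1).$$
Choose a zero $q_y$ of $f_y$. The affine function $\langle q_y,\cdot\rangle-\Phi(q_y)$ supports $F$ at $y$. Convexity of $f_y$ gives
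$$K_y(\lambda)\subseteq q_y+\lambda(K_y-q_y)\qquad(\lambda\ge1).\tag{4}$$
Since $K_y(\lambda)=Q$ for large $\lambda$, the set $K_y$ has non-empty interior. Therefore
$$\|v\|_y=\max_{q,q'\in K_y}\langle v,q-q'\rangle$$
is a norm, and (4) implies
$$|\langle v,q-q_y\rangle|\le\|v\|_y\max\{1,f_y(q)\}\qquad(q\in Q).\tag{5}$$

To compare volumes we use the log-Laplace transform, as in [14, 4]:
$$G(y)=\log\int_Qe^{\langle q,y\rangle-\Phi(q)}\,dq.$$
Its gradient and its Hessian $\Sigma_y$ are the mean and the covariance of the density proportional to $e^{-f_y}$ on $Q$. As $Q$ lies in the unit ball, $\|\nabla G\|\le1$ and $0\prec\Sigma_y\preceq I$.

**Lemma 14.** *Let $y,v\in\mathbb R^d$.*

1. *If $\|v\|_y\le\frac14$, then $0\le F(y+v)-F(y)-\langle q_y,v\rangle\le\frac14$ and $\frac12\|\cdot\|_y\le\|\cdot\|_{y+v}\le2\|\cdot\|_y$.*
2. *$c\|v\|_y^2\le v^{\mathsf T}\Sigma_yv\le C\|v\|_y^2$.*

*Proof.* [**Part 1**] By (5),
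$$D:=F(y+v)-F(y)-\langle q_y,v\rangle=\max_{q\in Q}\{\langle v,q-q_y\rangle-f_y(q)\}\in[0,\tfrac14].$$
We also have $f_{y+v}(q)=f_y(q)-\langle v,q-q_y\rangle+D$. If $f_y(q)\le1$, this is at most $3/2$. If $f_y(q)>2$, it is at least $\frac34f_y(q)>1$. Hence $K_y\subseteq K_{y+v}(2)$ and $K_{y+v}\subseteq K_y(2)$, and (4) compares the norms.

[**Part 2**] By (4), $\operatorname{vol}K_y(j)\le j^d\operatorname{vol}K_y$ for $j\ge1$. Thus
$$e^{-1}\operatorname{vol}K_y\le\int_Qe^{-f_y}\le\int_Q\max\{1,f_y\}^2e^{-f_y}\le\sum_{j\ge1}j^{d+2}e^{1-j}\operatorname{vol}K_y.\tag{6}$$
The upper bound follows from (5) and (6).

For the lower bound, let $\nu=\langle v,\nabla G(y)\rangle$. Some $q'\in K_y$ satisfies $|\langle v,q'\rangle-\nu|\ge\|v\|_y/2$. On the set $q'+\frac14(K_y-q')\subseteq K_y$, we then have $|\langle v,q\rangle-\nu|\ge\|v\|_y/4$. By (6), this set has probability at least $c$. ∎

The next lemma is the crucial one. Its volume argument resembles Dudley's construction for approximating convex bodies [7], applied here at $d$ different radii.

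**Lemma 15.** *Let $\Gamma$ be a curve of length at most $\Lambda$, where $\Lambda\ge1$, and let $Y=\{y\in\Gamma:\operatorname{diam}K_y\ge\epsilon\}$. There are at most $C\epsilon^{-1}\Lambda^{1-2^{1-d}}$ points $y_i\in Y$ such that every $y\in Y$ satisfies $\|y-y_i\|_{y_i}\le\frac14$ for some $i$.*

*Proof.* Choose points of $Y$ one at a time, subject to $\|y_j-y_i\|_{y_i}>\frac14$ for $i<j$. It suffices to bound the length of any such finite sequence.

The sets $U_i=\{y:\|y-y_i\|_{y_i}\le\frac1{20}\}$ are disjoint. Indeed, if $U_i$ and $U_j$ had a common point, Lemma 14 would give $\|\cdot\|_{y_i}\le4\|\cdot\|_{y_j}$, and so $\|y_j-y_i\|_{y_i}\le\frac1{20}+\frac4{20}=\frac14$.

[**A bound at one radius**] Let $1\ge\sigma_{i,1}\ge\dots\ge\sigma_{i,d}>0$ be the square roots of the eigenvalues of $\Sigma_{y_i}$. Lemma 14 gives $\sigma_{i,1}\ge c\epsilon$, and $\Sigma_y\succeq c\Sigma_{y_i}$ for $y\in U_i$.

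Fix $0<R\le\Lambda$, and let $U_i^R=\{y\in U_i:\|y-y_i\|\le R\}$. By part 2 of Lemma 14, this set contains a box aligned with the eigenvectors of $\Sigma_{y_i}$, with sides $c\min\{R,\sigma_{i,l}^{-1}\}$. Therefore
$$\int_{U_i^R}\det(R^{-1}I+\Sigma_y)\,dy\ \ge\ c\prod_{l=1}^d(R^{-1}+\sigma_{i,l}^2)\min\{R,\sigma_{i,l}^{-1}\}\ \ge\ c\prod_{l:\,\sigma_{i,l}>1/R}\sigma_{i,l}.$$

The integrand is the Jacobian of $y\mapsto y/R+\nabla G(y)$. This map is injective, being the gradient of a strictly convex function. It sends any ball of radius $2R$ into a ball of radius $3$, so the integral over such a ball is at most $C$. The $R$-neighbourhood of $\Gamma$ is covered by at most $2\Lambda/R$ balls of radius $2R$. Summing over the disjoint sets $U_i^R$ yields
$$\sum_i\ \prod_{l:\,\sigma_{i,l}>1/R}\sigma_{i,l}\ \le\ \frac{C\Lambda}{R}.\tag{7}$$

[**The choice of radii**] Put $\rho=\Lambda^{2^{1-d}}$ and $R_j=\rho^{2^{j-1}}$ for $j\in[d]$. Then $R_j\le\Lambda$ and $R_1\cdots R_{j-1}=R_j/\rho$.

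Set $\sigma_{i,d+1}=0$, and let the *type* of $i$ be the least $j\in[d]$ with $\sigma_{i,j+1}\le1/R_j$. If $i$ has type $j$, its term in (7) with $R=R_j$ involves only indices $l\le j$. Since all factors are at most $1$, that term is at least
$$\sigma_{i,1}\cdots\sigma_{i,j}\ge\frac{c\epsilon}{R_1\cdots R_{j-1}}=\frac{c\epsilon\rho}{R_j}.$$
By (7), at most $C\Lambda/(\epsilon\rho)$ indices have type $j$. There are $d$ types, which proves the lemma. ∎

### B.2 Realizing Potentials by Entropies

Inequality (8) below is the concavity condition familiar from functionally generated portfolios [18].

**Lemma 16.** *Let $F_0$ be a convex $C^2$ potential such that, at every point, $q=\nabla F_0$ lies in $\Delta_k$ and*
$$\nabla^2F_0\preceq\eta\,(\operatorname{diag}q-qq^{\mathsf T}).\tag{8}$$
*Then, on every sequence, $\inf_{\Phi\in\mathcal M_k}\operatorname{Loss}_\Phi(T)$ is at most the cumulative loss of strategy (2) with potential $F_0$.*

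*Proof.* For $\beta>0$, put $F_\theta(z)=z_\theta+\eta^{-1}\log\beta$ for $\theta\in[k]$, and let $F=\eta^{-1}\log\sum_{j=0}^ke^{\eta F_j}$. As $\beta\downarrow0$, $F$ tends to $F_0$ pointwise. The cumulative losses then converge, by continuity of $\ell\circ\mathfrak S$. It remains to show that $F=\Phi^\star$ for some $\Phi\in\mathcal M_k$.

Write $\pi_j=e^{\eta(F_j-F)}$, $q^j=\nabla F_j$ and $q=\nabla F=\sum_j\pi_jq^j$. Then
$$\nabla^2F=\sum_j\pi_j\nabla^2F_j+\eta\Big(\sum_j\pi_jq^j(q^j)^{\mathsf T}-qq^{\mathsf T}\Big).$$
Every $F_j$ satisfies (8), and hence so does $F$. The bracket is the covariance of a distribution that charges every $e_\theta$, so $\nabla^2F$ is positive definite on $\mathbf 1^\perp$.

The function $F(z)-\max_\theta z_\theta$ is bounded. The conjugate $\Phi$ of $F$ therefore has domain $\Delta_k$, so it is an entropy with $\Phi^\star=F$. The same boundedness shows that the supremum defining $\Phi(q)$ is attained when $q\in\operatorname{ri}\Delta_k$.

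In the coordinates of (3), the gradient of $F$ is thus a $C^1$ diffeomorphism from $\mathbb R^d$ onto the interior of $Q$, with inverse $\nabla\Phi$. Inverting (8) in these coordinates gives
$$\eta\nabla^2\Phi(q)\succeq(\operatorname{diag}q-qq^{\mathsf T})^{-1}=\nabla^2\mathrm S(q).$$
So $\eta\Phi-\mathrm S$ is convex on $\operatorname{ri}\Delta_k$, and by continuity on $\Delta_k$. ∎

### B.3 Steering the Cumulative Losses

Suppose that one expert dissents from the others and that the outcome is drawn from the GAA's own prediction. The next lemma says that the dissenter loses ground on average if its weight is at most $2/5$.

**Lemma 17.** *There are $a,a'\in\operatorname{ri}\Delta_n$ and $r>0$ such that $v=\ell(a')-\ell(a)$ is not a multiple of $\mathbf 1$, satisfies $\|v\|_\infty\le1$, and has the following property. If $\|g-\ell(a)-sv\|_\infty\le r$ for some $s\in[0,\frac25]$, then*
$$\mathfrak S(g)\ge r\mathbf 1\qquad\text{and}\qquad\langle\mathfrak S(g),v\rangle\ge r.$$

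*Proof.* Fix $a\in\operatorname{ri}\Delta_n$. By (1), $\langle u,\mathsf D\ell(a)u\rangle\le-2\mu\|u\|^2$ for all $u\perp\mathbf 1$. So the map $p\mapsto\ell(p)$, with values taken modulo $\mathbf 1$, has an invertible derivative at $a$. By Lemma 3 its local inverse is $\mathfrak S$, which is therefore $C^1$ near $\ell(a)$.

Fix a non-zero $u\perp\mathbf 1$. Put $a'=a+hu$ and $\alpha=-\langle u,\mathsf D\ell(a)u\rangle>0$. As $h\downarrow0$, uniformly in $s\in[0,1]$,
$$p(s):=\mathfrak S(\ell(a)+sv)=a+shu+o(h),\qquad\langle p(s),v\rangle=\langle a,v\rangle-s\alpha h^2+o(h^2).$$
By Lemma 3, $\int_0^1\langle p(s),v\rangle\,ds=\Psi(\ell(a'))-\Psi(\ell(a))=0$. Hence
$$\langle p(s),v\rangle=(\tfrac12-s)\alpha h^2+o(h^2).$$

Fix $h$ so small that $\|v\|_\infty\le1$, that $p(s)$ is interior for $s\in[0,1]$, and that $\langle p(s),v\rangle>0$ for $s\in[0,\frac25]$. Continuity and compactness provide $r$. Finally, $v$ is not a multiple of $\mathbf 1$, because $\mathfrak S(\ell(a)+v)=a'\ne a$. ∎

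We say that the experts play *move $j$* if expert $j$ predicts $a'$ and all the others predict $a$. Adding a multiple of $\mathbf 1$ to the state in (2) does not change $g^t$. So when the experts use these moves, we may track the *normalized state* $z$, which starts at $0$ and becomes $z-v_xe_j$ after move $j$ and outcome $x$. Under move $j$,
$$g_x=\ell_x(a)+F(z)-F(z-v_xe_j).\tag{9}$$

## C Proofs of Results in the Main Body

### C.1 Proof of Lemma 3

The Bayes risk is concave, and $\ell$ is a continuous selection of its supergradients. So $p$ is a minimizer in Definition 2 if and only if
$$\langle p'-p,\ g-\ell(p)\rangle\ge0\qquad\text{for all }p'\in\Delta_n.\tag{10}$$
Let $p$ and $p'$ be minimizers for $g$ and $g'$. Adding the two instances of (10) and using (1) gives
$$\langle p'-p,g-g'\rangle\ge\langle p'-p,\ell(p)-\ell(p')\rangle\ge2\mu\|p-p'\|^2.$$
This proves uniqueness and the Lipschitz property. Shift invariance is immediate. The function $\Psi$ is a minimum of affine functions with the continuous supergradient $\mathfrak S$, so it is concave with gradient $\mathfrak S$.

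Taking $p'=e_x$ in (10) gives $g_x-\ell_x(p)\ge\Psi(g)$. The $p$-average of these inequalities is an equality, so each of them is tight when $p$ is interior. Part 3 follows from (1). ∎

### C.2 Proof of Proposition 5

Let the experts always play move 1, and let $p=\mathfrak S(\ell(a)+v/3)$. By Lemma 17, $p$ is interior and $\langle p,v\rangle>0$. Since $v$ is not a multiple of $\mathbf 1$, part 2 of Lemma 3 shows that $p\ne a$ and $p\ne a'$. Choose outcomes whose empirical frequencies tend to $p$. Then $z_1\to-\infty$.

The function $s\mapsto\Phi_0^\star(se_1)$ is non-decreasing and bounded below by $-\Phi_0(e_2)$, so it has a finite limit as $s\to-\infty$. By (9), the predictions of the GAA with entropy $\Phi_0$ tend to $a$. Its average loss, and that of each expert, therefore tends to $\langle p,\ell(a)\rangle$ or $\langle p,\ell(a')\rangle$. Both limits exceed $\underline L(p)$.

On the other hand, the linear potential $F_0(z)=(z_1+2z_2)/3$ always predicts $p$, so its average loss tends to $\underline L(p)$. Lemma 16 completes the proof. ∎

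### C.3 Proof of Theorem 8

Consider the scales $\tau=2^j\epsilon\le4\Lambda$, with $j\ge1$. The conjugate of $\Phi/\tau$ is $u\mapsto F(\tau u)/\tau$, and its set $K_u$ is the original $K_{\tau u}(\tau)$. Apply Lemma 15 to $\Phi/\tau$ and the curve $\Gamma/\tau$, with the length bound $4\Lambda/\tau\ge1$.

Together with part 1 of Lemma 14, this gives at most $C\epsilon^{-1}(4\Lambda/\tau)^{1-2^{1-d}}$ supporting affine functions. Their maximum is within $\tau/4$ of $F$ at every $y\in\Gamma$ with $\operatorname{diam}K_y(\tau)\ge\epsilon$.

Let $\hat F$ be the maximum of all these functions, over all scales, and of one more that supports $F$ at an arbitrary point of $\Gamma$. Since $d\ge2$, the counts form a geometric series with the claimed sum. The error $h=F-\hat F$ satisfies $0\le h\le2\Lambda$ on $\Gamma$.

Suppose that $h(y)>\epsilon$ at some $y\in\Gamma$, and take the scale with $\tau/2<h(y)\le\tau$. By construction, $\operatorname{diam}K_y(\tau)<\epsilon$. If $\hat q$ is the slope of an affine function attaining $\hat F(y)$, then $f_y(\hat q)=h(y)\le\tau$. So $\hat q$ and $q_y$ both lie in $K_y(\tau)$, and $\|\hat q-q_y\|<\epsilon$.

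Along any segment in $\Gamma$, the Lipschitz function $h$ thus has derivative at most $\epsilon$ in absolute value, almost everywhere on $\{h>\epsilon\}$. Hence $\max\{h,\epsilon\}$ is $\epsilon$-Lipschitz on the segment. Since $0\le\max\{h,\epsilon\}-h\le\epsilon$, the theorem follows. ∎

### C.4 Proof of Proposition 11

The map $\ell\circ\mathfrak S$ is Lipschitz. It therefore suffices to find a finite set of potentials that reproduces the vectors $g^t$ of (2) within $C\epsilon$, and then to rescale $\epsilon$.

[**Part 1**] Fix $\Phi$ and a sequence. Take the images under $z\mapsto\tilde z$ of the segments
$$[z^{t-1},\ z^{t-1}-\ell_x(A^t)],\qquad t\le T,\ x\in[n].$$
Each image has length at most $B\sqrt d$. Their union is traced by a curve $\Gamma$ that starts at $0$ and has length at most $\Lambda=1+2nB\sqrt d\,T$.

Apply Theorem 8 to the maximum in (3), after adding a constant to $\Phi$ so that this maximum vanishes at $0$. We obtain $M\le C\epsilon^{-1}(T/\epsilon)^{1-2^{2-k}}$ affine functions, with slopes in $Q$ and intercepts in $[-2\Lambda,2\Lambda]$.

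Round the coordinates of the slopes to multiples of $\epsilon/(d\Lambda)$, and the intercepts to multiples of $\epsilon$. This changes $\hat F$ by at most $2\epsilon$ on $\Gamma$. The potential $z_k+\hat F(\tilde z)$ then reproduces every $g^t$ within $C\epsilon$. It belongs to a set that is independent of $\Phi$ and of the sequence, and whose log-cardinality is at most $C\log(2T/\epsilon)$ times the bound on $M$.

[**Part 2**] Here constants depend only on $\ell$. Adding $\epsilon s^2$ to each $\varphi_\theta(s)$ changes $\Phi^\star$ by at most $\epsilon$, so we may assume that each $\varphi_\theta$ is strictly convex. Put $m=\lceil k/\epsilon\rceil$. Let $\hat\varphi_\theta$ interpolate $\varphi_\theta$ linearly between the multiples of $1/m$, and let $\hat\Phi$ be the corresponding separable entropy.

We first prove a proximity bound of the kind used in [13]. Let $q$ and $\hat q$ attain $\Phi^\star(z)$ and $\hat\Phi^\star(z)$. Suppose that $\hat q_i>q_i+1/m$ and $\hat q_j<q_j-1/m$ for some $i$ and $j$. Comparing one-sided derivatives, and using the optimality of $q$ in the middle step, we get
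$$z_i-\hat\varphi_i'(\hat q_i-)<z_i-\varphi_i'(q_i+)\le z_j-\varphi_j'(q_j-)<z_j-\hat\varphi_j'(\hat q_j+).$$
Moving mass from $i$ to $j$ would then improve $\hat q$, which is impossible. So the coordinates of $\hat q-q$ are either all at most $1/m$ or all at least $-1/m$. They sum to zero, and hence $\|\hat q-q\|_1\le2k/m\le2\epsilon$. Integrating along segments shows that $\hat\Phi^\star$ reproduces each $g^t$ within $C\epsilon$.

Let $c_{\theta,1},\dots,c_{\theta,m}$ be the slopes of $\hat\varphi_\theta$. Up to an additive constant, $\hat\Phi^\star(z)$ is the mean of the $m$ largest of the $km$ numbers $z_\theta-c_{\theta,i}$. Additive constants do not affect (2), so we may shift all slopes until the $m$th smallest is $0$.

Strategy (2) evaluates the potential only on $[-BT,0]^k$. On this cube, an entry with $c_{\theta,i}<-BT$ is always among the $m$ largest, and an entry with $c_{\theta,i}>BT$ never is. Clipping the slopes to $[-BT-1,BT+1]$ therefore changes the potential there by a constant. Rounding them to multiples of $\epsilon$ changes it by at most $\epsilon$. This leaves at most $(CT/\epsilon)^{km}$ potentials, and $km\le2k^2/\epsilon$. ∎

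### C.5 Proofs of Theorems 12 and 6

**Proof of Theorem 12.** Consider the Fenchel–Young surrogate [2] given by $\lambda_x(g)=g_x-\Psi(g)$. By Lemma 3 it is convex, its gradient $e_x-\mathfrak S(g)$ has $\ell_1$-norm at most $2$, and
$$\ell_x(\mathfrak S(g))\le\lambda_x(g),\qquad\lambda_x(\ell(a))=\ell_x(a).$$

Given $\Phi$ and the sequence, choose $\mathfrak U_j\in\mathcal V_j$ as in Definition 10. The increments of the pairs $(\mathfrak U_j,\mathfrak U_{j-1})$ are never clipped, since $\epsilon_j+\epsilon_{j-1}=3\epsilon_j$. They sum to $\ell^t(\mathfrak U_J)-\ell^t(\mathfrak U_0)$. For the root $\mathfrak U_0$, convexity gives
$$\sum_t\ell_{x^t}(\mathfrak S(\hat g^t))-\operatorname{Loss}_{\mathfrak U_J}(T)\le\sum_t\big\langle e_{x^t}-\mathfrak S(\hat g^t),\ \hat g^t-\ell^t(\mathfrak U_J)\big\rangle.$$

The right-hand side is the sum over $j$ of the regret of exponential weights at level $j$ against the pair $(\mathfrak U_j,\mathfrak U_{j-1})$. That level has at most $e^{2H_j}$ options, with losses in $[-6\epsilon_j,6\epsilon_j]$, so its regret is at most $12\epsilon_j\sqrt{TH_j}$. Merging the roots costs at most $H_0/\eta$. Replacing $\mathfrak U_J$ by $\Phi$ costs at most $\epsilon_JT$. ∎

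**Proof of Theorem 6 and of the upper bound in Theorem 9.** Let $H_j$ be the bound of Proposition 11 at accuracy $\epsilon_j$, and let $J$ be the least index with $\epsilon_J\le1/T$. In both parts of that proposition, $\epsilon_j\sqrt{H_j}$ decreases geometrically in $j$. Theorem 12 thus bounds the regret by
$$C\big(H_0+\epsilon_0\sqrt{TH_0}\big)+1.$$

For $\mathcal E_k$ with $k\ge3$, take $\epsilon_0=T^{-1/(2^k-1)}$. Then $T\epsilon_0^2=T^{\gamma_k}$ and $H_0=CT^{\gamma_k}\log T$, as required.

For $\mathcal E_k^{\rm sep}$, the trivial bound $BT$ suffices when $k^2>T$. Otherwise take $\epsilon_0=(k^2/T)^{1/3}$. Then $T\epsilon_0^2=k^{4/3}T^{1/3}$ and $H_0=Ck^{4/3}T^{1/3}\log T$, with all constants independent of $k$. Since $\mathcal E_2=\mathcal E_2^{\rm sep}$ and $\gamma_2=1/3$, this also proves Theorem 6 for $k=2$. ∎

### C.6 Proof of Theorem 7

We use Assouad's method [1]. The difficulty is that the adversary cannot choose the state, and must steer it without knowing the hidden bits. Let $a,a',v,r$ be as in Lemma 17, and let $m\ge3$ be a sufficiently large integer.

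[**Step 1: the potentials**] Put $\iota=1/(60k^2)$, and choose parameters as follows.

- For $k=2$, let $q^\circ=(\frac13,\frac23)$, $\delta=\iota m$, $s_1=16m^2$ and $N_1=m$.
- For $k\ge3$, let $q^\circ=\mathbf 1/k$, $\delta=\iota/m$, $s_1=16$ and $N_1=m$. For $2\le j\le d$, let $s_j=m^{2^j-1}$ and $N_j=m^{2^j}$.

In both cases, the index set $\mathcal I=\prod_{j\le d}[N_j]$ has $m^{2^k-3}$ elements, and
$$s_j\ge16,\qquad\frac{\delta N_j}{s_j}\le\iota,\qquad\frac\delta{s_j}\le\frac\delta{s_1}=\frac\iota{16m}.\tag{11}$$

Fix a smooth $\zeta\colon\mathbb R^d\to\mathbb R$, supported in $[-\frac14,\frac14]^d$, whose gradient and Hessian have norm at most $1$, and such that $\zeta(u)=c_1u_1$ on $[-\frac18,\frac18]^d$ for some $c_1>0$. Let $\chi_j\colon\mathbb R\to\mathbb R$ be $C^2$, with $\chi_j'(0)=0$ and $0\le\chi_j''\le1$, where $\chi_j''$ equals $1$ on $[0,N_j+1]$ and vanishes outside $[-1,N_j+2]$.

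Put $y(z)=-\tilde z$. For $b\in\{-1,1\}^{\mathcal I}$, define
$$\psi_b(u)=\sum_{j\le d}\chi_j(u_j)+\sum_{i\in\mathcal I}b_i\,\zeta(u-i),\qquad F_b(z)=\langle q^\circ,z\rangle+\delta\,\psi_b\Big(\frac{y_1(z)}{s_1},\dots,\frac{y_d(z)}{s_d}\Big).$$
The bumps have disjoint supports, on which every $\chi_j''$ equals $1$. Thus $0\preceq\nabla^2\psi_b\preceq2I$ and $|\partial_j\psi_b|\le4N_j$. By (11), $F_b$ is a convex potential with
$$\|\nabla F_b-q^\circ\|_\infty\le4d\iota\le\frac1{15k},\qquad\|\nabla^2F_b\|\le\frac Cm.\tag{12}$$

In particular, $q=\nabla F_b$ lies in $\Delta_k$ and has all coordinates at least $1/(2k)$. Hence $\operatorname{diag}q-qq^{\mathsf T}\succeq I/(2k)$ on $\mathbf 1^\perp$. Both sides of (8) annihilate $\mathbf 1$, so (8) holds for large $m$. By Lemma 16, it suffices to bound from below the regret against the potentials $F_b$.

The experts will use only move 1 if $k=2$, and any move if $k\ge3$. For each such move $j$, (12) gives $0\le\partial_jF_b\le2/5$. By (9) and (12), the vector $g$ is within $C/m$ of $\ell(a)+\partial_jF_b(z)\,v$. So for large $m$, Lemma 17 shows that the prediction $p_b$ of $F_b$ satisfies, at every state,
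$$p_b\ge r\mathbf 1,\qquad\langle p_b,v\rangle\ge r.\tag{13}$$

[**Step 2: a walk through the sites**] The *site* $i\in\mathcal I$ is the point $(s_ji_j)_{j\le d}$. Its *core* is the set of $y$ with $|y_j-s_ji_j|\le s_j/8$ for all $j$.

Consider walks in $\mathbb Z^k$ that start at $0$ and take steps $-e_j$, where $j$ is a permitted move. A step is *good for $i$* if it is a step $-e_1$ from a point $w$ such that $y(w)+[-2,2]^d$ lies in the core of $i$. We claim that some walk of length $W\le Cm^{2^k-1}$ has at least $m^2$ good steps for every $i$.

If $k=2$, take $16m^2(m+1)$ steps $-e_1$. Those that start with $0\le y(w)-s_1i<m^2$ are good for $i$.

If $k\ge3$, the step $-e_j$ with $j\le d$ raises $y_j$ by $1$. The other $k-1$ steps together lower $y_j$ by $1$. Neither operation changes the other coordinates of $y$. Visit the sites in back-and-forth lexicographic order, with coordinate 1 varying fastest. At each site, make $m^2$ loops $-e_1,\dots,-e_k$, each of which begins with a good step.

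The loops take $km^2|\mathcal I|=km^{2^k-1}$ steps. The distance travelled between sites in coordinate $j$ is at most $s_j\prod_{l\ge j}N_l$. This equals $16|\mathcal I|$ for $j=1$, and $m^{2^k-1}$ for $j\ge2$. The claim follows.

[**Step 3: following the walk**] The game has one *phase* for each step of the walk. For the step from $w$ to $w-e_j$, the experts play move $j$ until the normalized state satisfies $z_j\le w_j-1$. After the last phase, all experts predict $a$, and so does every $F_b$.

Since $\|v\|_\infty\le1$, induction shows that $w_\theta-1<z_\theta\le w_\theta$ for all $\theta$ at the start of each phase. In particular, each phase lasts at least one round and begins with $\|y(z)-y(w)\|_\infty<1$.

The advice is a function of the past outcomes and does not depend on $b$. Let $P_b$ be the law under which each $x^t$ is drawn from the current prediction $p_b^t$ of $F_b$.

By (13), $\sum_\theta z_\theta$ decreases by at least $r$ in conditional expectation in every round of a phase. It never falls below $-W-k$. So the expected number of rounds spent in phases is at most $(W+k)/r$. If
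$$T\ge4(W+k)/r,\tag{14}$$
then, by Markov's inequality, all phases end by round $T$ with probability at least $3/4$ under every $P_b$.

[**Step 4: the cost of one bit**] In the coordinates $y$, the supports of the bumps are at sup-distance at least $8$ from each other. So at most one of them is within distance $1$ of the current $y(z)$. Call its index $i_t$, if it exists. By (9), $p_b^t$ depends on $b$ only through $b_{i_t}$.

Fix $i$ and all bits other than $b_i$. Let $P^\pm$ and $p^{t,\pm}$ correspond to $b_i=\pm1$. Put $D_t=\|p^{t,+}-p^{t,-}\|^2$, which is a function of the outcomes before round $t$. It vanishes unless $i_t=i$. By (9), (11) and the Lipschitz property of $\mathfrak S$, we have $D_t\le C/m^2$.

In the first round of a phase whose step is good for $i$, all the points evaluated in (9) lie in the core of $i$, where the bump is affine. Hence
$$g^+-g^-=-\frac{2c_1\delta}{s_1}\,v=-\frac{c_1\iota}{8m}\,v.$$
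By (13) and part 2 of Lemma 3, $\ell(p^{t,+})-\ell(p^{t,-})$ equals this vector up to a multiple of $\mathbf 1$. Since $v$ is not a multiple of $\mathbf 1$ and $\ell$ is Lipschitz, $D_t\ge c_2/m^2$ for some $c_2=c_2(\ell,k)>0$. Thus $\sum_{t\le T}D_t\ge c_2$ whenever all phases end by round $T$.

Let $\kappa=\min\{c_2,r/16\}$. Let $\tau$ be the first round at which $\sum_{t\le\tau}D_t\ge\kappa$, or $T$ if there is none, and put $X=\sum_{t\le\tau}D_t$. Then $P^+(X\ge\kappa)\ge3/4$, and $X\le2\kappa$ for large $m$.

Let $P_\tau^\pm$ be the laws of the outcome sequence stopped at $\tau$. Bounding relative entropy by the $\chi^2$-divergence and using (13) gives $\operatorname{KL}(p^{t,+}\|p^{t,-})\le D_t/r$. By the chain rule, $\operatorname{KL}(P^+_\tau\|P^-_\tau)\le2\kappa/r\le1/8$. By Pinsker's inequality, the two laws are within $1/4$ in total variation.

Now take any merging strategy, with predictions $a_*^t$, and put
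$$Z^\pm=\sum_{t\le\tau:\ i_t=i}\|a_*^t-p^{t,\pm}\|^2.$$
On every sequence, $Z^++Z^-\ge X/2$. Therefore
$$\mathbb E^+Z^++\mathbb E^-Z^-\ge\frac12\int X\,d(P^+_\tau\wedge P^-_\tau)\ge\frac\kappa2\Big(\frac34-\frac14\Big)=\frac\kappa4.\tag{15}$$

[**Step 5: summing over the bits**] Draw $b$ uniformly, and then draw the outcomes from $P_b$. Each round is charged to at most one index $i$. By (1) and (15),
$$\mathbb E\sum_{t\le T}\big[\ell_{x^t}(a^t_*)-\ell_{x^t}(p_b^t)\big]\ \ge\ \mu\,\mathbb E\sum_{t\le T}\|a_*^t-p_b^t\|^2\ \ge\ \frac{\mu\kappa}8\,m^{2^k-3}.$$
So the regret is at least this large for some $b$ and some sequence. Condition (14) holds for $m=\lfloor cT^{1/(2^k-1)}\rfloor$ with $c$ small enough. For large $T$, this gives $V_T(\mathcal M_k)\ge cT^{\gamma_k}$. ∎

### C.7 Proof of Theorem 9

The upper bound was proved in §C.5. For the lower bound, let $\Phi_2\in\mathcal M_2$. The function $\chi(s)=\Phi_2(s,1-s)-\eta^{-1}\mathrm S(s,1-s)$ is continuous and convex on $[0,1]$, so
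$$\Phi(q)=\eta^{-1}\mathrm S(q)+\chi(q_1)+\eta^{-1}(1-q_1)\log(k-1)$$
belongs to $\mathcal M_k^{\rm sep}$.

At $z=(z_1,z_2,\dots,z_2)$, the maximizer defining $\Phi^\star(z)$ gives equal weight to experts $2,\dots,k$. For such weights, $\Phi(q)=\Phi_2(q_1,1-q_1)$. Hence $\Phi^\star(z)=\Phi_2^\star(z_1,z_2)$.

When experts $2,\dots,k$ always agree, the entropies $\Phi$ and $\Phi_2$ therefore yield the same predictions. It follows that $V_T(\mathcal M_k^{\rm sep})\ge V_T(\mathcal M_2)$, and Theorem 7 with $k=2$ completes the proof. ∎
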